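# Matroid Secretary Problems via Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Buchbinder, Jain and Singh described the comparison-based algorithms for secretary problems by linear programs, and asked whether their method can reach matroids. We show that the continuous limit of their single-choice program gives the exact worst-case expected weight of comparison-based algorithms over all matroids. Suppose that a feasible solution selects the $j$th best candidate with probability $\pi_j$. We turn it into one algorithm that, on every matroid, has expected weight at least $\sum_j \pi_j w(I_j)$ for any disjoint independent sets $I_1,I_2,\dots$ listed by decreasing weight. A corresponding bound holds in every interval of time. This has the following consequences.

- We obtain the optimal comparison-based ratios over all matroids against the best average of $K$ disjoint independent sets, with rehiring, and (asymptotically) with an unknown number of elements.
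- The bound on total value extends, using value queries, to gross substitutes objectives, including nonmonotone ones.
- Every known matroid has a position independent algorithm with ratio $1/6$. If it has $d$ disjoint bases, the ratio is $1-1/\sqrt2-O(1/d)$, and the leading constant is optimal for comparison-based algorithms.

The algorithms simulate a process that may hire previously seen elements, a device of Abdi, Banihashem, Hajiaghayi, Kintali and Mittal.

*Keywords:* secretary problem; matroid; linear programming; gross substitutes

## 1. Introduction

In the matroid secretary problem (Babaioff et al. [4]), the $n$ elements of a matroid $M$ have unknown nonnegative weights and arrive in random order. Each element is hired or rejected on arrival, and the hired set must be independent. The algorithm knows $n$. It is *ordinal* if it uses the weights only through comparisons.

The rank one case is the classical secretary problem. Buchbinder et al. [6] showed that its ordinal algorithms correspond to the feasible solutions of a small linear program. A new objective or a new requirement then calls only for a change in the program. They used this to study rehiring, rewards for any of the $K$ best candidates, and hiring that favors no position. They closed by proposing matroids as a target for the method.

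It was recently shown that every matroid admits the classical ratio $1/e$ (Huang [14], Abdi et al. [2]). That result carries one solution of the program, the cutoff rule, over to matroids. The strength of the program, however, is that it describes all algorithms at once. We ask whether the whole polytope carries over.

### 1.1. Our contributions

We show that it does, for the single-choice program in the limit of many candidates.

As usual, the algorithm draws $n$ uniform numbers in $[0,1]$ and assigns them in increasing order to the arrivals. The elements then have independent uniform arrival times. Fix $K\ge1$. In rank one, let $q^\ell(t)$ be the probability of hiring a candidate who arrives at time $t$ and is $\ell$th best so far. The continuous form of the program (Chan et al. [7]) has measurable variables $q^1,\dots,q^K$ and the constraints

$$
(\mathrm P_K)\qquad 0\le q^\ell(t)\le a(t):=1-\int_0^t\sum_{k=1}^K q^k(s)\,\frac{ds}{s}\qquad \forall\,\ell\le K,\ 0<t\le1 .
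$$

Its objectives are built from

$$
f_j(t)=\sum_{\ell=1}^{j}\binom{j-1}{\ell-1}t^{\ell-1}(1-t)^{j-\ell}q^\ell(t),\qquad \pi_j=\int_0^1 f_j(t)\,dt .
$$

Here $f_j(t)$ is the probability of hiring the $j$th best candidate if she arrives at time $t$. Nothing in the program refers to a matroid.

**Theorem 1.**

(a) *For every feasible solution $q$ of $(\mathrm P_K)$ there is an ordinal algorithm with the following guarantee. For every matroid, all weights $w\ge0$, all disjoint independent sets with $w(I_1)\ge\dots\ge w(I_K)$, and every measurable $T\subseteq[0,1]$,*

$$
\mathbb E[\text{weight hired at times in }T]\ \ge\ \sum_{j=1}^K w(I_j)\int_T f_j(t)\,dt .
$$

*The algorithm queries independence only for sets of elements that have arrived.*

(b) *Fix $W_1\ge\dots\ge W_K\ge0$. Assign these weights, and $n-K$ zeros, at random to the elements of a rank one matroid, breaking ties at random. Then every ordinal algorithm has expected weight at most $\max_q\sum_j W_j\pi_j+o(1)$ as $n\to\infty$.*

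For fixed $q$, the algorithm makes polynomially many queries in expectation.

**1.1.1. Variants of the matroid secretary problem.** Theorem 1 and its proof reduce several problems on matroids to their rank one programs.

If the benchmark is the best average weight of $K$ disjoint independent sets, the optimal ordinal ratio over all matroids is the limiting value of the $(1,K)$-secretary problem. This is $1/e$ for $K=1$ and about $0.5736$ for $K=2$, and it tends to $1$ as $K$ grows. If rejected elements become available at the end with probability $\theta$, the optimal ordinal ratio is $e^{\theta-1}$. If the algorithm knows only that $n\le N$, it is $(1\pm o(1))/\ln N$.

**1.1.2. Gross substitutes.** The bound on total value does not need additive weights. We prove it for every gross substitutes objective, with value queries in place of comparisons. In particular, an employer in the job market model of Kelso and Crawford [15], facing fixed salaries, can obtain a $1/e$ fraction of the optimal profit. Profit is in general neither monotone nor nonnegative.

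**1.1.3. Position independent algorithms.** An algorithm is *position independent* if, for every assignment of weights, each of the $n$ positions is hired with the same probability. In rank one the best ordinal ratio tends to $1-1/\sqrt2$ [6]. For a matroid known in advance we obtain exact position independence with ratio $1/6$. If the matroid has $d$ disjoint bases, the ratio is $1-1/\sqrt2-O(1/d)$.

Our results stop short of the full framework of [6] in two respects. We do not treat $J\ge2$ choices, and we match the limiting program rather than the program for each finite $n$.

### 1.2. Related work

Singla [21] gave the first constant ratio for all matroids. Huang [14] obtained $1/e$ for each optimal element, through a construction that works for cutoffs at least $1/e$; see also the merged paper [2]. Our guarantees concern expected weight, which is weaker than such a per-element guarantee. To our knowledge, only these cutoff rules had been carried over to general matroids without loss. Ortiz-Angel and Soto [19] study matroids with several choices.

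The closest work is that of Abdi, Banihashem, Hajiaghayi, Kintali and Mittal [3]. They obtain $1/e$ for monotone submodular objectives on matroids. Their auxiliary process hires previously seen elements from a greedy basis at rate $1/t$ after time $1/e$, and they simulate it online with stored birth times. Lemma 1 below is their simulation, stated for general rates; we include a proof for completeness. Their analysis uses the particular cutoff $1/e$. What we add is a process for every solution of $(\mathrm P_K)$, together with an analysis that is exact for all of them.

The invariant in Lemma 2 was introduced for linear matroids by Abdi et al. [1] and Bérczi et al. [5], who maintain it by an uncrossing argument that needs a linear representation. Once the arrival times are fixed, the auxiliary process satisfies it on every matroid. The proof uses an inequality of Kleinberg and Weinberg [16] in the differential manner of Ehsani et al. [10].

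## 2. Introducing the technique: Hiring with recall

Let $E$ be the ground set. Write $r(U\mid A)=r(U\cup A)-r(A)$. Let $w^*(U\mid A)$ be the largest weight of a subset of $U\setminus A$ that is independent in the contraction $M/A$. By the greedy algorithm,

$$
w^*(U\mid A)=\int_0^\infty r(\{e\in U:w_e>z\}\mid A)\,dz. \tag{1}
$$

Put $\mathrm{OPT}=w^*(E\mid\emptyset)$. Ties between weights are broken in a fixed order.

In a *recall process*, the elements arrive at independent uniform times, and $S_t$ is the set that has arrived by time $t$. There may also be a finite set $P$ of *phantoms*, which are present from time $0$; we need them only in §5. In state $(S,A)$ at time $t$, each $e\in(S\cup P)\setminus A$ joins the hired set $A$ at rate $\lambda_e(t,S,A)$. The rates depend only on information about $S$. Their sum $\Lambda(t,S,A)$ is bounded by an integrable function of $t$.

Such a process is not an online algorithm, because it hires elements after they have arrived. We impose three conditions, in which $g\in E\setminus S$.

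- **(R1)** $\lambda_e(t,S,A)\le1/t$ for $e\in S$.
- **(R2)** $\lambda_e(t,S+g,A)\le\lambda_e(t,S,A)$ for $e\ne g$.
- **(R3)** $\Lambda(t,S+g,A)\ge\Lambda(t,S,A)$.

**Lemma 1 (Recall Process to Algorithm; cf. [3]).** *Under (R1)–(R3) there is an online algorithm that hires elements of $E$ only on arrival and whose final hired set has the same law as that of the process. Moreover, for every bounded measurable $\psi$, the expected sum of $\psi(t,S,A,e)$ over all hires is the same for both. Here $e$ is hired at time $t$, $S$ is the set that has arrived up to and including time $t$, and $A$ is the set hired earlier.*

*Proof.* A *record* $x$ consists of a set $S$, a time stamp for each element of $S$, and a list of hires $(h,e)$ with their times. It determines sets $S_u$ and $A_u$ for all earlier times $u$. Define

$$
L_t(x)=\prod_{(h,e)}\lambda_e(h,S_h,A_{h-})\cdot\exp\Big(-\int_0^t\Lambda(u,S_u,A_u)\,du\Big).
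$$

In the recall process the stamps are the arrival times. The law $\nu_t$ of its record at time $t$ has density $(1-t)^{n-|S|}L_t(x)$. By (R2) and (R3), adding a stamped, unhired element to a record cannot increase $L_t$.

The algorithm maintains a record as follows.

- Suppose $e$ arrives at time $t$ and the record is $x^-$. Draw $s$ uniformly from $[0,t]$, and let $x$ be $x^-$ with $e$ stamped at $s$. With probability
$$t\,\lambda_e(t,S+e,A)\,L_t(x)/L_t(x^-),$$
hire $e$ and store $x$ with $(t,e)$ appended. Otherwise reject $e$ and stamp it at $t$. We read $0/0$ as $0$.
- Between arrivals, each $e\in S\setminus A$ has its stamp reset to the current time at rate $\lambda_e$. Each unhired phantom $e$ is hired at rate $\lambda_e$.

The displayed probability is at most $1$, by (R1) and the monotonicity of $L_t$.

Suppose that the algorithm's record at time $t$ has law $\nu_t$. Fix $e\in E$, and consider records $x$ in which $e$ is stamped but not hired. Let $x^-$ be $x$ without $e$, let $x^\circ$ be $x$ with $e$ stamped at $t$, and let $x^+$ be $x$ with $(t,e)$ appended. The recall process moves from $x$ to $x^+$ with intensity $\varphi(dx)=\lambda_e\,\nu_t(dx)$. The algorithm moves from $x^-$ to $x^+$ with intensity

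$$
\nu_t(dx^-)\cdot\frac1{1-t}\cdot\frac{ds}{t}\cdot t\lambda_e\frac{L_t(x)}{L_t(x^-)}=\varphi(dx).
$$

Its plain arrivals $x^-\to x^\circ$ therefore have intensity smaller by $\varphi$ than those of the process. Its resets $x\to x^\circ$ have intensity $\varphi$. For a bounded test function $F$, these three effects add up to the $\varphi$-integral of

$$
[F(x^+)-F(x^-)]-[F(x^\circ)-F(x^-)]+[F(x^\circ)-F(x)]=F(x^+)-F(x).
$$

This equals the effect of the process's hires of $e$. Phantoms are treated identically by both.

Thus $\nu_t$ satisfies the forward equation of the algorithm. The total jump rate is bounded by a function that is integrable on $[0,t]$ for each $t<1$. Gronwall's inequality in total variation shows that the solution is unique. So the algorithm's record has law $\nu_t$ for all $t<1$, and its hires have the intensities $\varphi$ computed above. ∎

The advantage of a recall process is that we may condition on all arrival times and still know the rate of every hire.

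**Lemma 2 (Remaining Capacity).** *Suppose the vector of rates is always $\sum_k\gamma_k(t)\mathbf 1_{Y_k}$, where $\gamma_k\ge0$ and $Y_k=Y_k(S,A)$ is a union of $k$ independent sets of $M/A$. Put $\kappa=\sum_k k\gamma_k$. Condition on all arrival times. Then for every set $U$, which may depend on those times,*

$$
\mathbb E\,w^*(U\mid A_t)\ \ge\ \exp\Big(-\int_0^t\kappa(s)\,ds\Big)\,w^*(U\mid\emptyset).
$$

*Proof.* Hiring $e\in Y_k$ preserves independence. It lowers $r(U\mid A)$ by one if $U\cup A$ spans $e$, and otherwise leaves it unchanged. An independent set of $M/A$ contains at most $r(U\mid A)$ elements spanned by $U\cup A$. Hence

$$
\frac d{dt}\,\mathbb E\,r(U\mid A_t)\ge-\kappa(t)\,\mathbb E\,r(U\mid A_t).
$$

Integrate this inequality and apply (1). ∎

Now let $q$ be feasible for $(\mathrm P_K)$, and put $y^\ell=q^\ell/a\in[0,1]$. This is well defined, since $a(t)\to1$ as $t\to0$ and $a'\ge-Ka/t$, so that $a>0$ throughout. We have

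$$
a(t)=\exp\Big(-\int_0^t\sum_\ell y^\ell(s)\,\frac{ds}s\Big). \tag{2}
$$

The two lemmas already prove Theorem 1(a) for $K=1$. Hire each element of the greedy basis of $S\setminus A$ in $M/A$ at rate $y^1(t)/t$. Adding an element to $S$ brings no other element into this basis and does not reduce its size. So (R1)–(R3) hold. By Lemma 2 with $U=S_t$, and by (2), weight is hired at expected rate

$$
\frac{y^1(t)}t\,\mathbb E\,w^*(S_t\mid A_t)\ \ge\ \frac{q^1(t)}t\,\mathbb E\,w^*(S_t\mid\emptyset)\ \ge\ q^1(t)\,\mathrm{OPT}.
$$

### 2.1. Allowed to rehire

Suppose that after the last arrival, with a known probability $\theta$, the algorithm may add any rejected elements that keep its set independent.

**Theorem 2.** *An ordinal algorithm achieves ratio $e^{\theta-1}$ on every matroid, and no ordinal algorithm has a larger ratio on all matroids.*

*Proof.* Put $\tau=e^{\theta-1}$. Let $q^1(t)=\tau/t$ for $t>\tau$, and $q^1(t)=0$ otherwise. This is feasible, and $a(1)=\tau$. Before rehiring, the expected weight is at least $\tau\ln(1/\tau)\,\mathrm{OPT}$. By Lemma 2 with $U=E$, rehiring adds at least $\theta\tau\,\mathrm{OPT}$. The sum is $\tau\,\mathrm{OPT}$. The upper bound is the rank one bound of [6, Theorem 1] as $n\to\infty$. ∎

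### 2.2. An unknown number of elements

**Theorem 3.** *If the algorithm knows only that $n\le N$, the optimal ordinal ratio over all matroids is $(1\pm o(1))/\ln N$ as $N\to\infty$.*

*Proof.* Oveis Gharan and Vondrák [20] show that in rank one no ordinal algorithm hires the best element with probability above $1/\sum_{i\le N}(1/i)$ for all $n\le N$.

For the algorithm, put $\varepsilon=1/\ln N$ and $c=1/(1+\ln(N/\varepsilon^2))$. Let $q^1=c$ on $[\varepsilon,N/\varepsilon]$, and $q^1=0$ elsewhere. This satisfies the constraints of $(\mathrm P_1)$ on all of $(0,\infty)$. Give the arrivals the successive points of a unit Poisson process as their times, and run the algorithm above.

Let $T$ be the $(n+1)$st point. Given $T$, the arrival times are independent and uniform on $[0,T]$. The algorithm does not use $T$ and commutes with rescaling time. Its ratio is therefore at least

$$
\mathbb E\Big[\frac1T\int_0^Tq^1\Big]\ \ge\ c\big(1-\varepsilon\,\mathbb E[1/T]-\Pr[T>N/\varepsilon]\big)\ \ge\ c(1-3\varepsilon).
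$$

The last step uses $\mathbb E[1/T]=1/n$, $\mathbb E\,T=n+1$ and Markov's inequality. ∎

## 3. The $K$-best matroid secretary problem

For $X\subseteq E$, let $\mathrm{OPT}_k(X)$ be the largest total weight of $k$ disjoint independent subsets of $X$, with $\mathrm{OPT}_0=0$. The unions of $k$ independent sets form a matroid $M^k$, and $\mathrm{OPT}_k$ is its weighted rank function. In particular, $\mathrm{OPT}_k$ is submodular.

### 3.1. Linear program

The program of [6] for one choice and $n$ candidates has variables $q_i^\ell$ for $\ell\le\min(i,K)$, and constraints

$$
0\le q_i^\ell\le a_{i-1},\qquad a_i=a_{i-1}-\frac1i\sum_\ell q_i^\ell,\qquad a_0=1 .
$$

By Lemmas 4 and 5 of [6], every ordinal algorithm in rank one gives a feasible solution. The algorithm hires the $j$th best candidate, for $j\le K$, with probability

$$
\pi_j^{(n)}=\frac1n\sum_{i,\ell}\frac{\binom{i-1}{\ell-1}\binom{n-i}{j-\ell}}{\binom{n-1}{j-1}}\,q_i^\ell .
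$$

The feasible set of $(\mathrm P_K)$ is weak-$*$ compact, so linear objectives in $\pi_1,\dots,\pi_K$ attain their maxima on it.

### 3.2. Algorithms and linear programming solutions

The first lemma proves Theorem 1(b).

**Lemma 3 (Algorithm to LP Solution).** *For every solution of the finite program there is a solution of $(\mathrm P_K)$ with $\pi_j\ge\pi_j^{(n)}-o(1)$ for all $j\le K$. The error term depends only on $n$ and $K$.*

*Proof.* For $1\le i\le n$ and $t\in(\frac i{n+1},\frac{i+1}{n+1}]$, put $q^\ell(t)=(1-K/i)^+q_i^\ell$. Put $q=0$ elsewhere. The integral of $dt/t$ over this interval is at most $1/i$. So on the interval,

$$
a(t)\ge a_i\ge(1-K/i)^+a_{i-1}\ge q^\ell(t).
$$

On the same interval, the coefficients of $q_i^\ell$ and $q^\ell(t)$ in the two objectives differ by $O_K(1/n)$. Finally, $\frac1n\sum_i\min(1,K/i)\to0$. ∎

For the converse we need to know that a random sample retains as much from disjoint independent sets as it would from single candidates.

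**Lemma 4 (Sampling).** *Let $I_1,\dots,I_m$ be disjoint independent sets, and let $W_j=w(I_j)$. Then*

$$
\mathbb E\,\mathrm{OPT}_k(S_t)\ \ge\ t\sum_{j=1}^m W_j\Pr[\mathrm{Bin}(j-1,t)<k].
$$

*The right side is the expected sum of the first $k$ retained numbers when each of $W_1,\dots,W_m$ is retained independently with probability $t$.*

*Proof.* Let $X_j=S_t\cap(I_j\cup\dots\cup I_m)$. If $F$ is submodular and $R$ contains each element of $I$ independently with probability $t$, then $\mathbb E F(R)\ge(1-t)F(\emptyset)+tF(I)$ (Feige et al. [11]). Also,

$$
\mathrm{OPT}_k(X_{j+1}\cup I_j)\ge W_j+\mathrm{OPT}_{k-1}(X_{j+1}).
$$

Conditioning on $X_{j+1}$ and combining these two facts gives

$$
\mathbb E\,\mathrm{OPT}_k(X_j)\ge(1-t)\,\mathbb E\,\mathrm{OPT}_k(X_{j+1})+t\big(W_j+\mathbb E\,\mathrm{OPT}_{k-1}(X_{j+1})\big).
$$

The expected sum of the first $k$ retained numbers among $W_j,\dots,W_m$ satisfies this recurrence with equality. Backward induction on $j$ completes the proof. ∎

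**Lemma 5 (LP Solution to Algorithm).** *Every feasible solution of $(\mathrm P_K)$ gives an algorithm as in Theorem 1(a).*

*Proof.* Put $W_j=w(I_j)$. Then $\sum_jW_jf_j(t)=\sum_\ell c_\ell(t)q^\ell(t)$, where $tc_\ell(t)$ is the expected value of the $\ell$th retained number in Lemma 4, taken as zero if there is none. As the $W_j$ are nonincreasing and nonnegative, $c_\ell(t)$ is nonincreasing in $\ell$. Sorting $q^1(t),\dots,q^K(t)$ in decreasing order preserves feasibility and does not decrease this sum. So assume $q^1\ge\dots\ge q^K$, and put $q^{K+1}=0$.

Let $Y_k(S,A)$ be the greedy basis of $S\setminus A$ in the matroid $(M/A)^k$. Define a recall process by

$$
\lambda(t,S,A)=\sum_{k=1}^K\gamma_k(t)\,\mathbf 1_{Y_k(S,A)},\qquad \gamma_k(t)=\frac{y^k(t)-y^{k+1}(t)}t. \tag{3}
$$

Condition (R1) holds because $\sum_k\gamma_k=y^1/t$. Conditions (R2) and (R3) hold because each $Y_k$ is a greedy basis in a matroid that does not depend on $S$. Moreover $\kappa=\sum_\ell y^\ell/t$. So by (2), $\kappa$ is integrable and the factor in Lemma 2 is $a(t)$.

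Condition on the arrival times, and let $U_1,\dots,U_k\subseteq S_t$ be disjoint independent sets attaining $\mathrm{OPT}_k(S_t)$. Since $Y_k$ has maximum weight,

$$
w(Y_k(S_t,A_t))\ge\sum_{i=1}^kw^*(U_i\mid A_t).
$$

By Lemma 2, the right side has conditional expectation at least $a(t)\,\mathrm{OPT}_k(S_t)$. Hence weight is hired at expected rate at least

$$
\begin{aligned}
\sum_k a(t)\gamma_k(t)\,\mathbb E\,\mathrm{OPT}_k(S_t)
&\ge\sum_jW_j\sum_k\big(q^k(t)-q^{k+1}(t)\big)\Pr[\mathrm{Bin}(j-1,t)<k]\\
&=\sum_jW_jf_j(t). 
\end{aligned}\tag{4}
$$

The inequality is Lemma 4, and the equality is summation by parts. Integrate over $T$ and apply Lemma 1.

The rates depend only on the sets $Y_k$. These are computed from comparisons and independence queries on arrived elements, using matroid partitioning (Edmonds [9]). Each arrival or reset requires $O(Kn)$ such computations. The expected number of resets is at most $n\int_0^1\kappa=n\ln(1/a(1))$. ∎

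### 3.3. The optimal ratio

Let $\alpha_K$ be the maximum of $\pi_1+\dots+\pi_K$ over $(\mathrm P_K)$.

**Theorem 4.** *An ordinal algorithm has expected weight at least $\alpha_K\cdot\mathrm{OPT}_K(E)/K$ on every matroid. No ordinal algorithm achieves a larger constant on all matroids.*

*Proof.* Take an optimal solution. By the sorting argument with all $W_j=1$, we may assume $q^1\ge\dots\ge q^K$. Then $f_j(t)=\mathbb E\,q^{1+\mathrm{Bin}(j-1,t)}(t)$ is nonincreasing in $j$, and so is $\pi_j$. Apply Theorem 1(a) to sets attaining $\mathrm{OPT}_K(E)$, and use Chebyshev's sum inequality. The upper bound is Theorem 1(b) with all $W_j=1$. ∎

By Theorem 1 in rank one, $\alpha_K$ is the limiting optimal probability of hiring one of the $K$ best candidates. Thus $\alpha_2\approx0.5736$ [6], and $\alpha_K\to1$ exponentially fast (Frank and Samuels [12]).

## 4. Gross substitutes

Let $v:2^E\to\mathbb R\cup\{-\infty\}$ satisfy $v(\emptyset)=0$. It has the gross substitutes property if and only if it is $\mathrm M^\natural$-concave (Fujishige and Yang [13]). This means that for all $X,Y$ and all $e\in X\setminus Y$,

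$$
v(X)+v(Y)\le\max\Big\{v(X-e)+v(Y+e),\ \max_{g\in Y\setminus X}\big[v(X-e+g)+v(Y+e-g)\big]\Big\}.
$$

Taking $Y=\emptyset$ shows that subsets of a set of finite value have finite value. A weighted matroid is the case in which $v$ is additive on independent sets and equals $-\infty$ elsewhere.

We use three standard facts (Murota [17, Chapter 6], Murota and Yokoi [18]).

- **(F1)** $\mathrm M^\natural$-concave functions are submodular.
- **(F2)** The class is closed under adding a linear function, under contraction $v_A(X)=v(A\cup X)-v(A)$, and under the convolution $X\mapsto\max_{Y\subseteq X}[v(Y)+v'(X\setminus Y)]$. It is also closed under $X\mapsto\max_{W\subseteq U}v(X\cup W)$, for any fixed $U$.
- **(F3)** Suppose that an $\mathrm M^\natural$-concave function has a unique maximizer $C(S)$ among the subsets of each $S$. Then $C(S+g)-g\subseteq C(S)$ and $|C(S+g)|\ge|C(S)|$.

We ensure uniqueness in (F3) by a fixed lexicographic linear perturbation.

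**Theorem 5.** *For every feasible solution of $(\mathrm P_K)$ there is an online algorithm, evaluating $v$ only on sets of arrived elements, with the following guarantee. For every $\mathrm M^\natural$-concave $v$ with $v(\emptyset)=0$, and all disjoint sets with $v(I_1)\ge\dots\ge v(I_K)\ge0$, its hired set $A$ satisfies*

$$
\mathbb E\,v(A)\ge\sum_j\pi_j\,v(I_j).
$$

*In particular, $\mathbb E\,v(A)\ge\max_Xv(X)/e$ is achievable.*

*Proof.* Sort $q$ as in Lemma 5. Redefine $\mathrm{OPT}_k(X)$ as the maximum of $\sum_{i\le k}v(X_i)$ over disjoint subsets $X_1,\dots,X_k$ of $X$. It is submodular by (F1) and (F2), so Lemma 4 holds with the same proof.

Let $Y_k(S,A)\subseteq S\setminus A$ maximize the $k$-fold convolution of $v_A$, and use the rates (3). By (F3), conditions (R1)–(R3) hold. By Lemma 1 it suffices to analyze this recall process.

Condition on the arrival times. Let $U_{s,k,1},\dots,U_{s,k,k}$ attain $\mathrm{OPT}_k(S_s)$. For sets $A$ of finite value, define

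$$
g_U(A)=\max_{W\subseteq U}v(A\cup W)-v(A)\ge0,
$$

$$
G_t(A)=\frac1{a(t)}\int_t^1a(s)\sum_k\gamma_k(s)\sum_{i=1}^kg_{U_{s,k,i}}(A)\,ds .
$$

The coefficients in $G_t$ have total mass $a(t)^{-1}\int_t^1a\kappa=1-a(1)/a(t)\le1$. So $H_t=v+G_t$ is a convex combination of $v$ and functions $v+g_U$. It is therefore submodular, by (F1) and (F2). Also $H_t\ge v$. Consequently, if $Y$ is disjoint from $A$ and $v_A(Y)>-\infty$, then

$$
\sum_{e\in Y}\big[H_t(A+e)-H_t(A)\big]\ge H_t(A\cup Y)-H_t(A)\ge v_A(Y)-G_t(A). \tag{5}
$$

Split $Y_k(S_t,A)$ into the $k$ parts that attain the convolution. By optimality, their total $v_A$-value is at least $\sum_ig_{U_{t,k,i}}(A)$. Applying (5) to each part shows that hires change $H_t(A_t)$ at expected rate at least

$$
\sum_k\gamma_k(t)\sum_{i=1}^kg_{U_{t,k,i}}(A_t)-\kappa(t)G_t(A_t).
$$

Since $a'=-\kappa a$, this is exactly $-\partial_tH_t(A_t)$. Hence $\mathbb E\,H_t(A_t)$ is nondecreasing. As $G_1=0$, we get

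$$
\mathbb E\,v(A_1)\ge G_0(\emptyset)\ge\int_0^1a(s)\sum_k\gamma_k(s)\,\mathrm{OPT}_k(S_s)\,ds .
$$

Average over the arrival times and apply (4). The last claim follows by taking $K=1$ and $q^1(t)=1/(et)$ for $t>1/e$. ∎

The constant $1/e$ is optimal even in rank one with numerical values (Correa et al. [8]).

## 5. Position independent algorithms

In this section the matroid is known in advance and has rank $r\ge1$. The solution used below is the continuous form of the algorithm $\mathcal A_p$ of [6]. The new difficulty is that the probability of hiring at each position must be exactly the same, whatever the weights are.

For $c\in\{1/2,\,1/\sqrt2\}$, put $K=3$ and

$$
a(t)=1-ct,\qquad\kappa(t)=\frac c{1-ct},\qquad q^\ell(t)=a(t)\min\{1,(t\kappa(t)-\ell+1)^+\}.
$$

Since $t\kappa(t)\le1+\sqrt2<3$, we have $\sum_\ell q^\ell(t)=ct$. So $q$ is feasible, with the stated function $a$. Also $q^1(t)=\min(ct,1-ct)$, which gives

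$$
\pi_1=1-\frac1{4c}-\frac c2 .
$$

This is $1/4$ for $c=1/2$, and $1-1/\sqrt2$ for $c=1/\sqrt2$.

Add a set $P$ of $3r$ phantoms of weight zero, scanned after all real elements. Extend the rank function by

$$
r^+(X)=\min\{r,\ r(X\cap E)+|X\cap P|\}.
$$

Run the process (3) in this extended matroid, with $Y_k$ computed on $(S\cup P)\setminus A$. The proof of Lemma 5 is unchanged, so the expected weight is at least $\pi_1\mathrm{OPT}$.

The phantoms ensure that $|Y_k|=k(r-|A|)$. Thus $m_t=r-|A_t|$ decreases at rate $\kappa(t)m_t$, regardless of the arrivals. It has law $\mathrm{Bin}(r,a(t))$ and is independent of the arrival times. The expected number of hires, real or phantom, made while $|S_t|=i$ is therefore

$$
p^*=\int_0^1\kappa(t)a(t)r\Pr[|S_t|=i]\,dt=\frac{cr}{n+1}. \tag{6}
$$

By Lemma 1, a real hire made while $|S_t|=i$ corresponds to an online hire at position $i$. It remains to make up for the phantoms.

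**Theorem 6.** *Let the matroid be known in advance.*

1. *There is a position independent ordinal algorithm with ratio $1/6$.*
2. *If the matroid has $d$ disjoint bases, there is one with ratio $1-1/\sqrt2-O(1/d)$, where the implied constant is absolute.*

*As $d\to\infty$, the constant $1-1/\sqrt2$ cannot be improved by ordinal algorithms.*

*Proof.* The last claim is [6, Theorem 3], since the rank one matroid on $d$ elements has $d$ disjoint bases.

*Part 1.* Take $c=1/2$. Then $t\kappa(t)\le1$, so only $Y_1$ is used. It contains $\min\{r,r(S)+|A\cap P|\}-|A|$ real elements. Hence $(S_t,|A_t\cap E|,|A_t\cap P|)$ is a Markov process whose law does not depend on the weights. Neither does the probability $p_i$ of hiring at position $i$, and $p_i\le p^*$ by (6).

Run this algorithm with probability $2/3$. Otherwise fix a basis, and hire the $i$th arrival, if it lies in the basis, with probability $2n(p^*-p_i)/r\le1$. Every position is hired with probability $2p^*/3$, and the ratio is at least $\frac23\cdot\frac14$.

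*Part 2.* Take $c=1/\sqrt2$, so that $\kappa<5/2$. Let $D(S)$ be $3r$ minus the rank of $S$ in $M^3$. Lemma 4, with unit weights and the $d$ bases, gives $\mathbb E\,D(S_t)\le r\,\mathbb E(3-\mathrm{Bin}(d,t))^+$. Hence

$$
\int_0^1\mathbb E\,D(S_t)\,dt\le\frac{6r}{d+1}. \tag{7}
$$

We first make the hiring probabilities independent of the weights. For $k\le3$, the set $S$ contains $k$ disjoint independent sets of total size at least $kr-D(S)$. Each loses at most $|A|$ in rank when $A$ is contracted. So $Y_k$ has at least $km-D(S)$ real elements, where $m=r-|A|$. The total rate $R$ of real hires therefore satisfies

$$
\kappa\,(m-D(S))^+\le R\le\kappa m .
$$

Carry out each real hire only with probability $\kappa(m-D(S))^+/R$. A cancelled hire is still entered in the record, so the process is unaffected. Position $i$ is now hired with probability

$$
p_i=\int_0^1\kappa(t)\,\mathbb E\big[(m_t-D(S_t))^+\,\mathbf 1\{|S_t|=i\}\big]\,dt,
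$$

which does not depend on the weights.

A hire is cancelled with probability at most $D(S_t)/m_t$, and weight is hired at rate at most $\kappa\,\mathrm{OPT}$. Also,

$$
\mathbb E\big[\mathbf 1\{m_t>0\}/m_t\big]\le2\,\mathbb E\big[1/(m_t+1)\big]\le\frac2{r\,a(t)}.
$$

Since $m_t$ and $S_t$ are independent, (7) shows that the cancelled weight is $O(\mathrm{OPT}/d)$ in expectation.

Next we bound the shortfall $\delta_i=p^*-p_i\ge0$. Let $D_i$ be the mean of $D$ over the $i$-element sets. It is nonincreasing in $i$, and $\sum_{i=0}^nD_i/(n+1)$ equals the left side of (7). Since $\delta_i\le\frac52D_i/(n+1)$, we obtain

$$
\sum_i\delta_i\le\frac{15r}d,\qquad \delta_i\le\frac{15r}{d(i+1)}. \tag{8}
$$

Two algorithms that ignore the weights fill the shortfall.

The first hires only at positions $i\le n/2$, with probability exactly $b_i=d\delta_i/60$. To do so, it hires the $i$th arrival with a suitable probability if that element is not spanned by the set $A$ hired so far. We check by induction on $i$ that this is possible. Each of the $d$ bases has at least $r-|A|$ elements not spanned by $A$. In expectation, at most $r/2$ elements of each basis have already arrived. By (8), $\mathbb E|A|=\sum_{l<i}b_l\le r/4$. So the $i$th arrival is unspanned with probability at least $dr/(4n)$. This exceeds $b_i$, because $\delta_i\le p^*\le r/n$.

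The second hires only at positions $i>n/2$, and only from one fixed basis. It hires such an element with probability $\delta_idn/(30r)$, which is at most $1$ by (8). Position $i$ is then hired with probability $d\delta_i/30$.

Run the main algorithm and these two with probabilities proportional to $1$, $60/d$ and $30/d$. Every position is hired with probability $p^*/(1+90/d)$, and the ratio is $1-1/\sqrt2-O(1/d)$. ∎

## 6. Further discussion

For expected weight, and in the worst case over all matroids, the single-choice secretary program needs no new variables or constraints. Its constraint $q^\ell\le a$ limits the rate at which an element may be recalled. Its function $a$ bounds the expected fraction of the rank of every set that is still available.

Three questions remain outside our results. The first is whether the programs with $J\ge2$ choices carry over exactly to all matroids, when the hired set must be a union of $J$ independent sets. The second is whether every solution of the finite program carries over to all matroids with the same number of elements. The third is whether $1-1/\sqrt2$ is the position independent ratio for matroids with few disjoint bases, for which we prove only $1/6$.
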